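# A short derivation of the influence functions in the continuous-time structural failure time model for intermittent treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patients on long-term medication often let a prescription lapse and refill it later. Wang, Liu and Yang (2024) studied such treatments with a continuous-time structural failure time model. Their main theorem describes the orthogonal complement of the nuisance tangent space, from which their estimators are drawn. In this work, we give a short proof of that theorem. The refill hazard is a ratio of two measures, each linear in the law of the data. Differentiating the ratio gives one inclusion, and evaluating it at bounded linear perturbations of the law gives the other. The proof needs no likelihood factorization and no independence assumption across refills. It covers arbitrary càdlàg covariates and allows on-time refills to have positive probability. We also prove the accompanying results on double robustness, local efficiency and censoring.

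## 1 Introduction

In longitudinal observational studies, a covariate may both respond to earlier treatment and influence later treatment. Structural failure time models handle this confounding by transforming the observed failure time into a variable that mimics the failure time without treatment (Robins, 1992). Pharmacy records call for a continuous-time version of these models, because refills follow no common schedule.

Lok (2008) expressed the absence of unmeasured confounding in continuous time as a martingale condition and obtained unbiased estimating equations. For a treatment that is stopped at most once, Yang et al. (2020) found the orthogonal complement of the nuisance tangent space and constructed doubly robust estimators. Yang (2018) gave analogous results for structural nested mean models. Wang et al. (2024) extended the failure time theory to repeated refills.

However, the proof of Theorem 1 of Wang et al. (2024) has many stages. It introduces a grid between whose points the covariates are constant, changes variables in the likelihood, and computes the tangent spaces of three likelihood factors. It then enlarges one of these spaces, uses that the resulting sum is the whole Hilbert space, and computes a projection with a covariance formula derived from an additional independence assumption.

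In this work, we count all refills with one process and ask only how its hazard changes when the law of the data changes. The covariate law is never factored, and no decomposition of the whole Hilbert space has to be assumed.

The ingredients have classical precedents. Intensities appear as Radon–Nikodym derivatives on the predictable σ-field in Jacod (1975) and Brémaud (1981). For a single survival time, the operator that takes a score to the derivative of the log hazard, and its relation to the martingale integral, are due to Ritov and Wellner (1988) and Efron and Johnstone (1990). Perturbing a law by a bounded variable orthogonal to all stochastic integrals is a device from martingale representation theory (Jacod and Yor, 1977). Our contribution is to combine these ideas into a direct proof, which includes an elementary argument that there are enough bounded perturbations.

## 2 Notation, model, and assumptions

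### 2.1 Revisit of the model

We consider one subject and omit the subject index. Let $\tau<\infty$ be the failure time and $L_t$ a càdlàg covariate process. Prescriptions of length $w>0$ start at times $0=V_0<V_1<\dots<V_K<\tau$, with $V_k-V_{k-1}\ge w$. Set $V_{K+1}=\infty$. Let $A_t$ indicate that a prescription covers time $t$, and let $N(t)=\sum_{k=1}^K 1(V_k\le t)$ count the refills.

The process $H_t=\{L_t,A_t,N(t),1(\tau\le t)\}$ is held constant after $\tau$. Its paths on $[0,t]$ and $[0,t)$ are $\bar H_t$ and $\bar H_{t-}$. The record $O=(\tau,\bar H_\tau)$ takes values in a space $\Omega$ and has law $P$.

Let $U$ be the failure time that would occur without any treatment. The structural model states that, for every $t$, conditionally on $\bar H_t$ and $\tau>t$,

$$
U\sim U^*:=U(\psi^*),\qquad U(\psi)=\int_0^\tau \exp\big[\{\psi_1+\psi_2^\top g(L_s)\}A_s\big]\,ds. \tag{1}
$$

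Here $\sim$ denotes equality in distribution, $g$ is known, and $\psi^*\in\mathbb R^p$.

### 2.2 The refill process

Following Wang et al. (2024), fix a small $\epsilon\in(0,w)$ and let the $k$th gap open at $B_k=V_{k-1}+w-\epsilon$. For $k=1,\dots,K+1$ and $u>0$, put

$$
T_k=V_k-B_k,\qquad N_k(u)=1(T_k\le u),\qquad Y_k(u)=1(u\le T_k,\ B_k+u\le\tau).
$$

Hazards are taken with respect to a fixed measure $m$ on $(0,\infty)$ that is finite on bounded sets. Lebesgue measure gives the hazards of Wang et al. (2024). Adding an atom at $\epsilon$ allows on-time refills with positive probability. If $m$ has atoms, we require that failure does not occur at one of them.

Define the cumulative exposure $R$ by

$$
\int f\,dR=\sum_{k=1}^{K+1}\int f(B_k+u)\,Y_k(u)\,m(du).
$$

Let $\mathcal H\subset\mathcal G$ be the predictable σ-fields on $(0,\infty)\times\Omega$ of the filtrations $\sigma(\bar H_t)$ and $\sigma(U^*,\bar H_t)$. Thus $\mathcal H$-measurable processes have the form $b(t,\bar H_{t-})$, and $\mathcal G$-measurable processes have the form $h(t,U^*,\bar H_{t-})$. The process $R$ is $\mathcal H$-measurable and is bounded on bounded time intervals.

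**Assumption 1 (No Unmeasured Confounding).** There is a finite, $\mathcal H$-measurable hazard $\lambda\ge0$ such that

$$
M=N-\Gamma,\qquad \Gamma(t)=\int_{(0,t]}\lambda\,dR, \tag{2}
$$

is a martingale for the filtration $\sigma(U,\bar H_t)$.

On the gap scale, write $M_k(u)=N_k(u)-\int_{(0,u]}\lambda(B_k+s)Y_k(s)\,m(ds)$. Then $\int f\,dM=\sum_k\int f(B_k+u)\,dM_k(u)$.

We show in Supplementary material A that a law of $O$ is compatible with Model (1) and Assumption 1 exactly when, for some such $\lambda$,

$$
E\int f\,dN=E\int f\lambda\,dR\qquad\text{for all $\mathcal G$-measurable } f\ge0. \tag{3}
$$

Let $\mathcal M$ be the set of these laws, with $\psi^*$ held fixed.

**Remark 1 (Conventions).** We have made two conventions of Wang et al. (2024) precise. First, their Assumption 1 is displayed with conditioning on the whole record, which contains the refill time itself. We use the martingale form on which their proofs rely. Second, their sums end at $K$, whereas ours include the last gap, which is cut short by failure. Omitting that gap adds its cumulative hazard to $M(\infty)$. This destroys the mean-zero property that they use, unless the added term vanishes, in which case the two sums agree.

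**Remark 2 (Independence Across Refills).** Assumption 2 of Wang et al. (2024) asks that the jumps of the $N_k$ at a fixed gap time be conditionally independent. With Lebesgue hazards, each of these jumps is almost surely zero, so the condition holds throughout $\mathcal M$. Omitting it therefore changes neither the model nor its tangent space.

## 3 Estimation

A nuisance score is the score $S$ at $\theta=0$ of a path $P_\theta\in\mathcal M$, with $P_0=P$, that is differentiable in quadratic mean. The nuisance tangent space $\Lambda$ is the closed linear span of these scores. Its orthogonal complement $\Lambda^\perp$ is taken among the mean-zero elements of $L^2(P)$. We work with scalar functions. The $\mathbb R^p$-valued spaces consist of the vectors whose coordinates lie in the scalar ones.

Let $\kappa=1-\lambda\,\Delta R$, where $\Delta$ denotes a jump. For Lebesgue hazards, $\kappa=1$. Define three measures on $\mathcal G$ by

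$$
\int f\,d\rho=E\int f\,dR,\qquad d\mu=\lambda\,d\rho,\qquad d\nu=\kappa\,d\mu .
$$

All three are σ-finite on $\mathcal H$. Let $\Pi$ be conditional expectation given $\mathcal H$ under $\rho$. By the definition of $R$, this is the jointly measurable version of the regression among subjects at risk:

$$
(\Pi h)(B_k+u)=E\{h(B_k+u)\mid \bar H_{(B_k+u)-},\,Y_k(u)=1\}. \tag{4}
$$

Because $d\nu/d\rho$ is $\mathcal H$-measurable, $\Pi$ is also the orthogonal projection of $L^2(\nu)$ onto its $\mathcal H$-measurable elements.

**Theorem 1** (Wang et al., 2024, Theorem 1). *Under Model (1) and Assumption 1,*

$$
\Lambda^\perp=\Big\{\int (h-\Pi h)\,dM:\ h\in L^2(\nu)\Big\}. \tag{5}
$$

*That is, $\Lambda^\perp$ consists of the variables*

$$
\sum_{k=1}^{K+1}\int\Big[h(B_k+u)-E\{h(B_k+u)\mid \bar H_{(B_k+u)-},\,Y_k(u)=1\}\Big]\,dM_k(u),
$$

*where $h(t)=h\{t,U(\psi^*),\bar H_{t-}\}$ is an arbitrary $\nu$-square-integrable function.*

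The proof is in Supplementary material B and C.

Now take $h=cU^*$, where $c$ is $\mathcal H$-measurable and $\mathbb R^p$-valued. Assume that $U(\psi)$ is square integrable, and put $q_\psi=\Pi U(\psi)$. For $\mathcal H$-measurable working models $\tilde q_\psi$ and $\tilde\lambda\ge0$, the estimating function is

$$
G(\psi;c,\tilde q,\tilde\lambda)=\int c\,\{U(\psi)-\tilde q_\psi\}\,(dN-\tilde\lambda\,dR). \tag{6}
$$

We drop the subscript $\psi$ at $\psi^*$. Let $\sigma^2=\Pi\{(U^*-q)^2\}$, assumed positive $\nu$-almost everywhere, and let $\dot U=\partial U(\psi^*)/\partial\psi$. Define

$$
\begin{aligned}
a(B_k+u)&=E\{\dot U\mid \bar H_{(B_k+u)-},\,T_k=u\}-E\{\dot U\mid \bar H_{(B_k+u)-},\,Y_k(u)=1\},\\
c^{\rm opt}&=a/(\kappa\sigma^2),
\end{aligned} \tag{7}
$$

with $c^{\rm opt}=0$ where $\lambda\kappa=0$. This is the weight in equation (6) of Wang et al. (2024), with the derivative of $q_\psi$ written out.

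For the efficiency statement, both working models are correct. Write $G_c=G(\psi^*;c,q,\lambda)$ and $D_c=E\{\partial G(\psi^*;c,q,\lambda)/\partial\psi^\top\}$. Call $c$ *regular* if $\int|c|^2\sigma^2d\nu<\infty$, if (6) can be differentiated under the integral with each resulting term absolutely integrable in expectation, and if $D_c$ is nonsingular. The influence function associated with a regular $c$ is $-D_c^{-1}G_c$.

**Theorem 2** (Wang et al., 2024, Theorem 2). *Suppose that Model (1) and Assumption 1 hold.*

*(a) If $\int|c|\,|U^*-\tilde q|\,(\lambda+\tilde\lambda)\,d\rho<\infty$, then*

$$
E\,G(\psi^*;c,\tilde q,\tilde\lambda)=\int c\,(q-\tilde q)(\lambda-\tilde\lambda)\,d\rho. \tag{8}
$$

*Hence the estimating function is unbiased when either working model is correct.*

*(b) If $c^{\rm opt}$ is regular, its influence function has the smallest covariance matrix among all regular $c$. That matrix is $\{E(G_{c^{\rm opt}}G_{c^{\rm opt}}^\top)\}^{-1}$.*

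The proof is in Supplementary material D.

## 4 Censoring

Let $C$ be a censoring time and $\delta=1(\tau\le C)$. We keep the symbol $O$ for the uncensored record. The next condition is implied by Assumptions 3 and 4 of Wang et al. (2024), under their convention that censoring follows the last refill.

**Assumption 2 (Ignorable Censoring and Positivity).** Given $O$, censoring does not occur by time $V_K$ and has hazard $\lambda_C(t\mid\bar H_t)$ on $(V_K,\tau]$. Moreover, $S_C=\exp\{-\int_{V_K}^\tau\lambda_C(t\mid\bar H_t)\,dt\}$ is almost surely positive.

**Theorem 3** (Wang et al., 2024, Theorem 3). *Under Assumption 2 and the conditions of Theorem 2(a), the mean of $\delta S_C^{-1}G(\psi^*;c,\tilde q,\tilde\lambda)$ is also given by (8). The weighted estimating function is therefore doubly robust when the censoring hazard is correctly specified.*

The proof is in Supplementary material E.

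## 5 Discussion

In this work, we obtained the orthogonal complement of the nuisance tangent space from one ratio formula for the refill hazard. One half of the proof uses only differentiability of paths in total variation. The other half uses only paths $(1+\theta S)P$ with bounded $S$. The conclusion is thus the same for any class of smooth submodels that contains these linear paths. It also persists under side conditions that such paths preserve, for example $K\ge1$ or finiteness of moments.

As in Wang et al. (2024), Theorems 2 and 3 are established at the level of estimating functions, and efficiency is relative to the class $h=cU^*$. We have not studied global identification of $\psi^*$ or the convergence rates required of fitted working models.

---

# Supplementary material

## A Proof of (3)

Fix $s<t$ and a bounded measurable function $\phi$. Assumption 1 gives $E[\phi(U,\bar H_s)\{M(t)-M(s)\}]=0$. The process $M$ has no jump at $\tau$ and is constant afterwards. Hence, along partitions $(t_j)$ of $[s,t]$ with mesh tending to zero,

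$$
\sum_j 1(\tau>t_{j+1})\{M(t_{j+1})-M(t_j)\}\longrightarrow M(t)-M(s),
$$

with the integrable bound $N(t)+\Gamma(t)$. By (1) at time $t_{j+1}$, the mean of the $j$th term multiplied by $\phi(U,\bar H_s)$ is unchanged when $U^*$ replaces $U$. Thus $E[\phi(U^*,\bar H_s)\{M(t)-M(s)\}]=0$.

The two measures in (3) therefore agree, and are finite, on the sets $(s,t]\times\{(U^*,\bar H_s)\in F\}$. These sets form a π-system generating $\mathcal G$, which proves (3). Conversely, a law satisfying (3) satisfies Model (1) and Assumption 1 with $U=U^*$. ∎

## B A Lemma

By (3), $\Gamma$ is the compensator of $N$ for the filtration $\sigma(U^*,\bar H_t)$ and for its usual augmentation. We use two textbook facts.

* **(F1)** Almost surely $0\le\kappa\le1$. For $f\in L^2(\nu)$, the process $\int_{(0,t]}f\,dM$ is a martingale whose final value $I(f)=\int f\,dM$ has mean zero and variance $\int f^2d\nu$ (Andersen et al., 1993, Sections II.3–II.4).
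* **(F2)** If $Z$ is a bounded martingale and $W$ is a predictable process of integrable variation with $W(0)=0$, then $E\{Z(\infty)W(\infty)\}=E\int Z(t-)\,dW(t)$ (Jacod and Shiryaev, 2003, Lemma I.3.12).

By (F1), $I:L^2(\nu)\to L^2(P)$ is an isometry. Its adjoint $I^*$ satisfies $I^*I=\mathrm{id}$ and $I^*1=0$.

To keep integrals finite, let

$$
J_n=\{(t,\omega):N(t-)+\Gamma(t)\le n\}\in\mathcal H,\qquad \Omega_n=\{N(\infty)+\Gamma(\infty)\le n\}.
$$

On every path, $dN$ and $d\Gamma$ each give $J_n$ mass at most $n+1$. Call a process *local* if it is bounded, $\mathcal G$-measurable, and zero outside some $J_n$. If $f$ is local, then $I(f)$ is bounded.

Taking $f=1\{N(t-)\le j\}$ in (3) shows that $\Gamma(\infty)<\infty$ almost surely on $\{K\le j\}$, for every $j$. Hence $P(\Omega_n)\to1$, and the $J_n$ cover all but a $\mu$-null set.

For a finite signed measure $Q$ on $\Omega$, the maps

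$$
f\mapsto\int_\Omega\Big(\int f\,dN\Big)dQ,\qquad f\mapsto\int_\Omega\Big(\int f\,d\Gamma\Big)dQ \tag{B.1}
$$

define finite signed measures on the $\mathcal G$-measurable subsets of each $J_n$. Here $\Gamma$ is always formed with the hazard $\lambda$ of $P$. Let $\alpha(Q)$ and $\beta(Q)$ be the $\mu$-densities of the absolutely continuous parts of these two measures.

Both densities are linear in $Q$. Their norms in $L^1(J_n,\mu)$ are at most $(n+1)\|Q\|$, where $\|\cdot\|$ is the total variation norm. By (3), $\alpha(P)=\beta(P)=1$.

For $S\in L^2(P)$ and $Q=SP$, the measures (B.1) have no singular part, and we write their densities as $\alpha_S$ and $\beta_S$. For local $f$, we have $\int f(\alpha_S-\beta_S)\,d\mu=E\{S\,I(f)\}=\int f\,I^*S\,d\nu$. Therefore

$$
\alpha_S-\beta_S=\kappa\,I^*S\qquad\mu\text{-a.e.} \tag{B.2}
$$

**Lemma B.1.**

*(a) If $Q\in\mathcal M$ has hazard $\lambda_Q$, then $\lambda\,\alpha(Q)=\lambda_Q\,\beta(Q)$, $\mu$-a.e.*

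*(b) Let $S$ be bounded with mean zero. If $\alpha_S=\beta_S$, or if both are $\mathcal H$-measurable, then $S\in\Lambda$.*

*(c) If $X$ is bounded and vanishes outside some $\Omega_n$, then $I^*X$ has a local version.*

*Proof.* (a) For local $f\ge0$, equation (3) under $Q$ gives

$$
E_Q\int f\lambda\,dN=E_Q\int f\lambda\lambda_Q\,dR=E_Q\int f\lambda_Q\,d\Gamma .
$$

Take the absolutely continuous parts of the two sides.

(b) For small $|\theta|$, $Q=(1+\theta S)P$ is a law equivalent to $P$. Since $|\alpha_S|,|\beta_S|\le\|S\|_\infty$, the ratio $r=(1+\theta\alpha_S)/(1+\theta\beta_S)$ is positive and bounded. Under either hypothesis it has an $\mathcal H$-measurable version. For local $f\ge0$,

$$
E_Q\int f\,dN=\int f(1+\theta\alpha_S)\,d\mu=\int fr(1+\theta\beta_S)\,d\mu=E_Q\int f\,r\lambda\,dR .
$$

Monotone convergence extends this to all $\mathcal G$-measurable $f\ge0$, so $Q\in\mathcal M$. This path is differentiable in quadratic mean with score $S$.

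(c) The variation measure of $M$ is $|dM|=2\kappa\,dN-dM$. Indeed, $dM$ has mass $\kappa$ at each refill and equals $-d\Gamma$ elsewhere. For local $f$ we have $X\,I(f)=X\,I(f1_{J_n})$, so (3) gives

$$
\Big|\int f\,I^*X\,d\nu\Big|=|E\{X\,I(f1_{J_n})\}|\le\|X\|_\infty\,E\int|f|1_{J_n}|dM|=2\|X\|_\infty\int_{J_n}|f|\,d\nu .
$$

Hence $|I^*X|\le2\|X\|_\infty1_{J_n}$, $\nu$-a.e. ∎

## C Proof of Theorem 1

*The right side of (5) is contained in $\Lambda^\perp$.* Let $P_\theta\in\mathcal M$ have score $S$ and hazards $\lambda_\theta$. By the Cauchy–Schwarz inequality, differentiability in quadratic mean implies $\|P_\theta-P-\theta SP\|=o(\theta)$. Linearity and boundedness of $\alpha$ and $\beta$, together with (B.2), give

$$
\beta(P_\theta)\to1,\qquad \frac{\alpha(P_\theta)-\beta(P_\theta)}{\theta}\to\kappa\,I^*S\qquad\text{in }L^1(J_n,\mu).
$$

Choose a sequence $\theta\to0$ along which both limits hold $\mu$-a.e. on $J_n$. Since $\lambda>0$ $\mu$-a.e., Lemma B.1(a) yields, along this sequence,

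$$
\frac{\lambda_\theta-\lambda}{\theta\lambda}=\frac{\alpha(P_\theta)-\beta(P_\theta)}{\theta\,\beta(P_\theta)}\longrightarrow\kappa\,I^*S\qquad\mu\text{-a.e. on }J_n .
$$

The left side and $\kappa$ are $\mathcal H$-measurable, $\kappa>0$ $\nu$-a.e., and $n$ is arbitrary. So $I^*S$ is $\mathcal H$-measurable as an element of $L^2(\nu)$. For every $h\in L^2(\nu)$, it follows that

$$
E\{S\,I(h-\Pi h)\}=\int (I^*S)(h-\Pi h)\,d\nu=0 .
$$

*Every $\varphi\in\Lambda^\perp$ has the stated form.* For $X$ as in Lemma B.1(c), the variable $S=X-EX-II^*X$ is bounded, has mean zero, and satisfies $I^*S=0$. By (B.2) and Lemma B.1(b), $S\in\Lambda$. Thus

$$
0=E(\varphi S)=E\{(\varphi-II^*\varphi)X\}.
$$

Such $X$ are dense in $L^2(P)$, so $\varphi=I(h)$ with $h=I^*\varphi$.

Next let $b$ be local and $\mathcal H$-measurable, and take $S=I(b)$. Applying (F2) with $dZ=b\,dM$ and $dW=f\,d\Gamma$, for local $f$, gives $\beta_S(t)=\int_{(0,t)}b\,dM$. By (B.2), $\alpha_S=\beta_S+\kappa b$. Both are $\mathcal H$-measurable, so $S\in\Lambda$ by Lemma B.1(b), and

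$$
0=E(\varphi S)=\int hb\,d\nu .
$$

Such $b$ are dense in the range of $\Pi$. Hence $\Pi h=0$ and $\varphi=I(h-\Pi h)$. ∎

## D Proof of Theorem 2

(a) At $\psi^*$, the integrand in (6) is $\mathcal G$-measurable. By (3), the mean of (6) is $\int c\,(U^*-\tilde q)(\lambda-\tilde\lambda)\,d\rho$. Conditioning on $\mathcal H$ replaces $U^*$ by $q$.

(b) We verify the usual optimality criterion for estimating functions (Heyde, 1997, Chapter 2). The derivative of $q_\psi$ is $\mathcal H$-measurable, so by (3) it contributes nothing to $D_c$. Therefore

$$
D_c=E\int c\,\dot U^\top dN-E\int c\,\dot U^\top\lambda\,dR .
$$

In the first term, condition $\dot U$ on the history and on a refill. In the second, condition it on the history and on being at risk. Both integrands are then $\mathcal H$-measurable, so (3) and (7) give $D_c=\int c\,a^\top d\mu$.

The set $\{\kappa=0\}$ contributes nothing to $D_c$. Indeed, $dN=d\Gamma$ there almost surely, because $E\int1(\kappa=0)\,|dM|=2\nu(\kappa=0)=0$ by the identity in the proof of Lemma B.1(c). Using (F1), we obtain

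$$
D_c=\int c\,(c^{\rm opt})^\top\sigma^2\,d\nu=E(G_cG_{c^{\rm opt}}^\top).
$$

Put $\Sigma=D_{c^{\rm opt}}=\operatorname{Var}(G_{c^{\rm opt}})$. The last identity gives

$$
\operatorname{Var}(D_c^{-1}G_c)-\Sigma^{-1}=\operatorname{Var}\big(D_c^{-1}G_c-\Sigma^{-1}G_{c^{\rm opt}}\big).
$$

The right side is positive semidefinite and vanishes at $c=c^{\rm opt}$. ∎

## E Proof of Theorem 3

This is the standard weighting argument, also used by Wang et al. (2024). Assumption 2 gives $E(\delta\mid O)=S_C$. Since $S_C$ and $G$ are functions of $O$, we have $E(\delta S_C^{-1}G)=EG$, and Theorem 2(a) applies. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D., and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Brémaud, P. (1981). *Point Processes and Queues: Martingale Dynamics*. Springer.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Annals of Statistics*, 18, 38–62.

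Heyde, C. C. (1997). *Quasi-Likelihood and Its Application*. Springer.

Jacod, J. (1975). Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 31, 235–253.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd edition. Springer.

Jacod, J. and Yor, M. (1977). Étude des solutions extrémales et représentation intégrale des solutions pour certains problèmes de martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 38, 83–125.

Lok, J. J. (2008). Statistical modeling of causal effects in continuous time. *Annals of Statistics*, 36, 1464–1507.

Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. *Contemporary Mathematics*, 80, 191–219.

Robins, J. M. (1992). Estimation of the time-dependent accelerated failure time model in the presence of confounding factors. *Biometrika*, 79, 321–334.

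Wang, G., Liu, S., and Yang, S. (2024). Continuous-time structural failure time model for intermittent treatment. arXiv:2401.15806.

Yang, S. (2018). Structural nested mean models with irregularly spaced longitudinal observations. arXiv:1810.00042.

Yang, S., Pieper, K., and Cools, F. (2020). Semiparametric estimation of structural failure time models in continuous-time processes. *Biometrika*, 107, 123–136.
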